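# When Does the Block Coordinate Proximal Gradient Method Find Only Local Minimizers?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the nonconvex regularizers for which the Bregman block coordinate proximal gradient method accumulates only at local minimizers, whatever the convex differentiable loss. For a semialgebraic, or more generally definable, regularizer, this happens if and only if its proximal mappings have Jacobians of norm at most one almost everywhere. Equivalently, each of its Moreau envelopes becomes a minimum of finitely many convex functions when an arbitrarily small quadratic is added. The class is closed under sums without any constraint qualification. Its constraint sets are the finite unions of convex sets in the plane and the countable unions of convex sets in dimension three. From dimension four on, it contains semialgebraic sets that are not countable unions of convex sets.

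## 1 Introduction

Sparse estimation and related tasks lead to the composite model

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\qquad g(x)=\sum_{i=1}^m g_i(x_i),\tag{1.1}$$

in which the loss $f$ is continuously differentiable and the regularizers $g_i$ may be nonsmooth and nonconvex. Wang, Yuan, Zeng, Zhang and Zhou [18] studied a Bregman block coordinate proximal gradient (BCPG) method for (1.1). They observed that it sometimes delivers more than stationarity. Let $f$ be convex and let $g$ be the indicator of a closed set $\Omega$. Then, for Euclidean kernels, an accumulation point $\bar x$ is a local minimizer provided that

$$(\Omega-\bar x)\cap B(0,\delta)\subset T_\Omega(\bar x)\quad\text{for some }\delta>0,\tag{1.2}$$

where $T_\Omega$ is the tangent cone. Moreover, (1.2) holds for finite unions of closed convex sets [18, Corollary 5.4 and Proposition 5.5].

These are sufficient conditions. We ask for the converse: *which regularizers give this guarantee for every convex loss, and must they be built from convex pieces?* Some tameness is needed (Remark 6.4), so we assume that $g$ is definable in an o-minimal structure. The loss need not be definable.

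Our contributions are the following.

(i) We characterize the guarantee in every dimension (Theorem 4.4). It holds exactly when the proximal mappings of $g$ are infinitesimally nonexpansive where they are smooth. It also holds exactly when $g$ has finitely many convex pieces after an arbitrarily small regularization.

(ii) We show that the guarantee is preserved by sums and intersections, with no constraint qualification. For strongly convex losses with Lipschitz gradient, it implies a uniform bound on the number of stationary points and linear convergence.

(iii) We settle the converse of the two results of [18] (Theorem 5.4). A finite union of convex sets is necessary exactly when $n\le2$, and so is (1.2). A countable union is necessary exactly when $n\le3$.

Sections 2 and 3 give background, Sections 4 and 5 the positive results, and Section 6 the counterexamples. Two auxiliary lemmas are proved in the appendix.

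## 2 Related Work

The Bregman framework of [18] follows [1]. Fréchet stationarity of the accumulation points of proximal and projected gradient methods is established in [13, 14, 17, 18]. The closest results on local optimality, besides [18], are those of Dao and Tam [3] for minima of finitely many convex functions, and of Cui, Liu and Pang [2] under a convex-like property akin to (1.2). A global condition of this type goes back to Guignard [8]. These works give sufficient conditions. A different line of work obtains local minimizers for generic problems through random perturbations [4].

By a theorem of Moreau, a nonexpansive proximal mapping is that of a convex function; see [7]. Theorem 4.4 describes what remains when jumps are allowed. Bounds on the number of stationary points under generic linear perturbations are in [6], and closed sets that are not countable unions of convex sets are studied in [9]. Our main tool is the decomposition theory of Kurdyka and Parusiński [10]. We know of no earlier characterization of the class considered here.

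## 3 Notation and Preliminaries

We write $\iota_\Omega$ for the indicator of $\Omega$, and $\mathcal S_{\mu,L}$ for the $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0<\mu\le L$.

**Definition 3.1.** *Stationarity.* The Fréchet subdifferential $\partial^Fg(x)$ at $x\in\operatorname{dom}g$ consists of the vectors $\xi$ with $g(y)\ge g(x)+\langle\xi,y-x\rangle-o(\|y-x\|)$. A point $x$ is *stationary* for (1.1) if $(x,-\nabla f(x))$ lies in the closure of the graph of $\partial^Fg$.

The elements of $\partial^F\iota_\Omega(x)$ are the *Fréchet normals*. They form the polar cone of $T_\Omega(x)$ [16].

We fix an o-minimal structure on the real field, for instance the semialgebraic sets. We use definable choice and the following facts; (D1)–(D3) are in [5].

- **(D1)** For every $p$, definable sets have finite cylindrical decompositions into $C^p$ cells, on which given definable functions are $C^p$.
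- **(D2)** A definable family of finite sets has bounded cardinality.
- **(D3)** For nonempty definable $A$ we have $\dim(\overline A\setminus A)<\dim A$. Also, $\dim A$ is the largest $d$ such that some projection of $A$ onto $d$ coordinates has interior points.
- **(D4)** (L-regular decomposition [10].) A definable set is a finite union of definable sets each of which, in suitable orthonormal coordinates $(x',x_n)$, has the form $\{x'\in B,\ x_n=\alpha(x')\}$ or $\{x'\in B,\ \alpha(x')<x_n<\beta(x')\}$. Here $\alpha<\beta$ are definable Lipschitz functions on $B$, and $\alpha\equiv-\infty$ and $\beta\equiv+\infty$ are allowed in the second form.

**Definition 3.2.** *Envelope and proximal mapping.* A function $g:\mathbb R^n\to(-\infty,\infty]$ is *admissible* if it is proper, lower semicontinuous (lsc), bounded below and definable. For $\lambda>0$ put

$$e_\lambda g(y)=\min_x\Big\{g(x)+\frac1{2\lambda}\|x-y\|^2\Big\},$$

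and let $P_\lambda(y)$ be the set of minimizers. Let $W_\lambda$ be the set of points near which $e_\lambda g$ is $C^2$.

By (D1), $W_\lambda$ is open, dense and of full measure. The function $e_\lambda g-\frac1{2\lambda}\|\cdot\|^2$ is finite and concave. On $W_\lambda$ the mapping $P_\lambda$ is single-valued, and

$$P_\lambda=I-\lambda\nabla e_\lambda g,\qquad DP_\lambda=I-\lambda\nabla^2e_\lambda g\succeq0.\tag{3.1}$$

**Definition 3.3.** *Straight sets.* A set $A$ is *$\theta$-straight* if any $a,b\in A$ are joined by a Lipschitz path $\gamma:[0,1]\to A$ with $\|\gamma'(s)-(b-a)\|\le\theta\|b-a\|$ for almost every $s$.

The next two lemmas are proved in Appendix A. The first is a variant of the quasi-convex decomposition of [10], and the second is standard.

**Lemma 3.4.** *For every $\theta>0$, a definable set is a finite union of definable $\theta$-straight sets.*

**Lemma 3.5.** *Let $\phi(s,y)$ be definable and $C^2$ on $J\times(0,y_0)$, where $J$ is an open interval. After shrinking $J$, the function $\phi$ extends continuously to $y=0$, with a boundary function $\phi_0$ that is finite or identically $\pm\infty$. In the finite case, $\phi_s\to\phi_0'$ and $\phi_{ss}\to\phi_0''$ as $y\downarrow0$, and these limits are finite.*

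## 4 Local optimality of BCPG

### 4.1 Locally supported functions

**Definition 4.1.** An lsc function $g$ is *locally supported* if, whenever $\xi\in\partial^Fg(x)$,

$$g(y)\ge g(x)+\langle\xi,y-x\rangle\quad\text{for all $y$ near $x$}.\tag{4.1}$$

The neighborhood may depend on $x$ and $\xi$. A closed set is locally supported if its indicator is. Following [3], a function is *min-convex* if it is the minimum of finitely many lsc convex functions.

The following observation is essentially contained in [3, 18].

**Lemma 4.2.** *A min-convex function is locally supported.*

*Proof.* Let $g=\min_j\phi_j$ and $\xi\in\partial^Fg(x)$. If $\phi_j(x)=g(x)$, then $\xi\in\partial^F\phi_j(x)$, so by convexity $\phi_j$ dominates the right side of (4.1) everywhere. If $\phi_j(x)>g(x)$, it does so near $x$ by lower semicontinuity. ∎

For a definable function, a failure of (4.1) at one point spreads along a curve. We show this by minimizing over small balls, a device familiar in tame geometry; compare [15].

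**Lemma 4.3.** *If an admissible $g$ is not locally supported, then there are $\mu,L$ and $f\in\mathcal S_{\mu,L}$ such that $\operatorname{argmin}(f+g)$ contains a nonconstant continuous arc.*

*Proof.* After a translation, suppose that (4.1) fails for $\xi\in\partial^Fg(0)$. The function

$$\psi(r)=\max_{\|x\|\le r}\{g(0)+\langle\xi,x\rangle-g(x)\}$$

is definable, nondecreasing, positive for $r>0$, and $o(r)$ as $r\downarrow0$. On some interval $(0,r_0)$ it is $C^2$ and $\psi''$ has constant sign. If $\psi$ were concave there, then $\psi(r)/r$ would be positive and nonincreasing, contradicting $\psi(r)=o(r)$. Hence $\psi''>0$ and $\psi'>0$.

It follows that the maximizers have norm $r$. After reducing $r_0$, definable choice gives a continuous curve $x(r)$ of maximizers. On $0<\|x\|<r_0$, the function $f_0(x)=\psi(\|x\|)-\langle\xi,x\rangle$ has a positive definite Hessian. It satisfies $f_0+g\ge g(0)$, with equality along the curve.

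Take a point $x_0$ of the curve and a closed ball $\overline B(x_0,3\rho)$ inside this region. Let $\chi$ be a smooth cutoff supported in that ball and equal to $1$ on $B(x_0,2\rho)$. Set

$$f=\chi f_0+K(\|\cdot-x_0\|-\rho)_+^2 .$$

The last term is convex and has a Lipschitz gradient. Its Hessian is at least $KI$ outside $B(x_0,2\rho)$. For large $K$, therefore, $f$ belongs to some $\mathcal S_{\mu,L}$. Since $g$ is bounded below, we also get $f+g\ge g(0)$ everywhere for large $K$. Equality holds on the part of the curve in $B(x_0,\rho)$. ∎

### 4.2 Algorithm

We recall the method of [18]. Let $h_i$ be Legendre functions with Bregman distances $D_{h_i}$, and put $H=\prod_i\operatorname{int}\operatorname{dom}h_i$. Assume that $\inf F>-\infty$, and that $L_ih_i-f$ is convex in $x_i$ on $\operatorname{int}\operatorname{dom}h_i$ when the other blocks are fixed.

**Algorithm 1 (cyclic BCPG).** Choose $x^0\in H\cap\operatorname{dom}g$ and step sizes $0<\underline\lambda\le\lambda_k\le\overline\lambda<1/\max_iL_i$. For $k\ge0$ and $i=1,\dots,m$, take

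$$x_i^{k+1}\in\operatorname*{argmin}_u\Big\{g_i(u)+\langle\nabla_if(x^{k+1}_{<i},x^k_{\ge i}),u-x_i^k\rangle+\frac1{\lambda_k}D_{h_i}(u,x_i^k)\Big\}.\tag{4.2}$$

A *run* is a sequence in $H$ generated in this way. The kernels are *Euclidean* if $h_i=\frac12\|\cdot\|^2$. Comparing with $u=x_i^k$ in (4.2) gives the decrease estimate [18, (4.6)]:

$$F(x^{k+1})\le F(x^k)-\sum_i\Big(\frac1{\lambda_k}-L_i\Big)D_{h_i}(x_i^{k+1},x_i^k).\tag{4.3}$$

### 4.3 Characterization

**Theorem 4.4.** *Let $g_1,\dots,g_m$ be admissible, where $m\ge1$. The following assertions are equivalent.*

1. *$g$ is locally supported.*
2. *For every convex $C^1$ function $f$ and every run of Algorithm 1, each accumulation point in $H$ is a local minimizer of $F$.*
3. *Assertion 2 holds for Euclidean kernels and the losses $f=\frac\mu2\|\cdot-a\|^2$, with $\mu>0$ and $a\in\mathbb R^n$.*
4. *For every $\lambda>0$, we have $\|DP_\lambda\|\le1$ on $W_\lambda$.*
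5. *For all $\lambda,\varepsilon>0$, the function $e_\lambda g+\frac\varepsilon2\|\cdot\|^2$ is min-convex on $\mathbb R^n$.*
6. *For all $0<\mu\le L$ there is a finite $N=N(g,\mu,L)$ such that (1.1) has at most $N$ stationary points for every $f\in\mathcal S_{\mu,L}$.*

*Proof.* We prove $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow5\Rightarrow1$ and $1\Leftrightarrow6$. The implication $2\Rightarrow3$ is immediate, and $6\Rightarrow1$ follows from Lemma 4.3.

**$1\Rightarrow2$.** Let $x^k\to\bar x\in H$ along a subsequence. By (4.3), $g(\bar x)<\infty$ and $D_{h_i}(x_i^{k+1},x_i^k)\to0$.

We claim that $x^{k+1}\to\bar x$ along the same subsequence. Otherwise, for some $i$, some small $\rho>0$ and infinitely many of these $k$, the segment $[x_i^k,x_i^{k+1}]$ contains a point $z^k$ at distance $\rho$ from $x_i^k$. Convexity gives $D_{h_i}(z^k,x_i^k)\to0$. A cluster point $z\ne\bar x_i$ then has $D_{h_i}(z,\bar x_i)=0$, contradicting strict convexity.

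Passing to the limit in (4.2) and using lower semicontinuity, we obtain

$$g_i(\bar x_i)\le g_i(u)+\langle\nabla_if(\bar x),u-\bar x_i\rangle+D_{h_i}(u,\bar x_i)/\underline\lambda$$

for $u$ near $\bar x_i$. The last term is $o(\|u-\bar x_i\|)$, so $-\nabla f(\bar x)\in\partial^Fg(\bar x)$. Adding (4.1) to the gradient inequality for $f$ shows that $\bar x$ is a local minimizer.

**$3\Rightarrow4$.** If assertion 4 fails, then (3.1) gives $y\in W_\lambda$, a unit vector $v$ and $\sigma>1$ with $DP_\lambda(y)v=\sigma v$. Put

$$x(t)=P_\lambda(y+tv),\qquad \xi(t)=\nabla e_\lambda g(y+tv).$$

Then $x(t)+\lambda\xi(t)=y+tv$ and $g(x(t))=e_\lambda g(y+tv)-\frac\lambda2\|\xi(t)\|^2$. Hence $\frac d{dt}g(x(t))=\langle\xi(t),x'(t)\rangle$.

Choose $\mu>0$ with $\lambda\mu<1-1/\sigma$, and let $a=x(0)+\xi(0)/\mu$. For $f=\frac\mu2\|\cdot-a\|^2$ we have $x(0)-\lambda\nabla f(x(0))=y$. Since $P_\lambda$ acts blockwise, the constant sequence $x(0)$ is a run with $L_i=\mu$ and step size $\lambda$. However,

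$$\frac d{dt}F(x(t))=\langle\xi(t)+\nabla f(x(t)),x'(t)\rangle=\sigma\Big(\mu\sigma-\frac{\sigma-1}\lambda\Big)t+o(t),$$

which is negative for small $t>0$. Thus $x(0)$ is not a local minimizer.

**$4\Rightarrow5$.** Write $u=e_\lambda g$ and $U=u+\frac\varepsilon2\|\cdot\|^2$. By (3.1), $0\preceq\nabla^2u\preceq I/\lambda$ on $W_\lambda$. Split $W_\lambda$ into finitely many $\theta$-straight sets, with $\theta=\min\{1/2,\varepsilon\lambda/7\}$, and let $A$ be one of them. We show that $U$ satisfies Jensen's inequality for points of $A$, although their average may lie outside $A$.

For $a,b\in A$ and a path $\gamma$ as in Definition 3.3,

$$\begin{aligned}u(b)-u(a)-\langle\nabla u(a),b-a\rangle&=\int_0^1\!\!\int_0^s\langle\nabla^2u(\gamma(r))\gamma'(r),\gamma'(s)\rangle\,dr\,ds\\&\ge-\frac{2\theta}\lambda\|b-a\|^2.\end{aligned}\tag{4.4}$$

Indeed, since $\nabla^2u\succeq0$, the integrand is at least $-\lambda^{-1}\|\gamma'(r)\|\,\|\gamma'(s)-\gamma'(r)\|$.

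Let $\bar y=\sum_jt_jy_j$ be a convex combination of points of $A$. Put $V=\sum_jt_j\|y_j-\bar y\|^2$; we may assume $V>0$. Let $z_0$ be a nearest point of $\overline A$ to $\bar y$, and let $d=\|\bar y-z_0\|$. Straightness gives

$$\operatorname{dist}(a+s(b-a),A)\le\theta s\|b-a\|\qquad(0\le s\le1)$$

for $a,b\in A$, and by continuity for $a,b\in\overline A$. Therefore

$$d\le\|\bar y-z_0-s(y_j-z_0)\|+\theta s\|y_j-z_0\|.$$

If $d>0$, differentiating at $s=0$ yields $\langle\bar y-z_0,y_j-z_0\rangle\le\theta d\|y_j-z_0\|$. Averaging over $j$ gives $d\le\theta\sqrt{V+d^2}$. In all cases $d^2<\theta V$, so some $z\in A$ satisfies $\|z-\bar y\|^2\le\theta V$.

Now use the concavity of $u-\frac1{2\lambda}\|\cdot\|^2$, and then (4.4) with $a=z$ and $b=y_j$:

$$\begin{aligned}u(\bar y)&\le u(z)+\langle\nabla u(z),\bar y-z\rangle+\frac{\theta V}{2\lambda}\\&\le\sum_jt_ju(y_j)+\frac{2\theta(1+\theta)V}\lambda+\frac{\theta V}{2\lambda}\le\sum_jt_ju(y_j)+\frac\varepsilon2V.\end{aligned}$$

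This says that $U(\bar y)\le\sum_jt_jU(y_j)$. Since $U$ is continuous, the closed convex hull $\phi_A$ of $U+\iota_A$ satisfies $\phi_A\ge U$ everywhere, with equality on $\overline A$. The finitely many sets $\overline A$ cover $\mathbb R^n$, so $U=\min_A\phi_A$.

**$5\Rightarrow1$.** Suppose that $g$ is not locally supported. Take $f\in\mathcal S_{\mu,L}$ and an arc $\Gamma$ from Lemma 4.3. Fix $x_0\in\Gamma$ and put $\xi=-\nabla f(x_0)$. Then

$$g(x_0+p)-g(x_0)-\langle\xi,p\rangle\ \begin{cases}\ge-\frac L2\|p\|^2&\text{for all }p,\\[2pt]\le-\frac\mu2\|p\|^2&\text{if }x_0+p\in\Gamma.\end{cases}\tag{4.5}$$

Let $\lambda=1/(2L)$, $y_0=x_0+\lambda\xi$ and $c=\frac\lambda2\|\xi\|^2$. For every $d$,

$$e_\lambda g(y_0+d)=c+\min_p\{g(x_0+p)-\langle\xi,p-d\rangle+L\|p-d\|^2\}.$$

We bound this below using (4.5) and $\|p\|^2\le2\|p-d\|^2+2\|d\|^2$, and above by taking $p=d$:

$$g(x_0)+\langle\xi,d\rangle-L\|d\|^2\le e_\lambda g(y_0+d)-c\le g(x_0+d).\tag{4.6}$$

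Thus $e_\lambda g(y_0)=g(x_0)+c$ and $\xi\in\partial^Fe_\lambda g(y_0)$. Take $\varepsilon<\mu$. Assertion 5 and Lemma 4.2 give

$$e_\lambda g(y_0+d)\ge e_\lambda g(y_0)+\langle\xi,d\rangle-\frac\varepsilon2\|d\|^2$$

for small $d$. With the upper bound in (4.6), this contradicts the second line of (4.5).

**$1\Rightarrow6$.** For $(x,\xi)$ in the graph of $\partial^Fg$, let $\rho(x,\xi)\in(0,1]$ be the largest $r\le1$ such that (4.1) holds on the open ball $B(x,r)$. This function is definable. Choose $\theta\in(0,1]$ with $4\theta(1+2L^2)\le\mu$. By (D1) and Lemma 3.4, the graph is a union of $\theta$-straight sets $A_1,\dots,A_N$ on each of which $\rho$ is continuous.

Along a Lipschitz path $(x(s),\xi(s))$ in $A_j$, the radius $\rho$ has a positive lower bound. Adding two instances of (4.1) gives $\langle x(s)-x(t),\xi(s)-\xi(t)\rangle\ge0$ for nearby $s,t$. So $\langle x',\xi'\rangle\ge0$ almost everywhere. By straightness, the difference $(\Delta x,\Delta\xi)$ of two points of $A_j$ satisfies

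$$\langle\Delta x,\Delta\xi\rangle\ge-2\theta(\|\Delta x\|^2+\|\Delta\xi\|^2),$$

and this extends to $\overline{A_j}$ by continuity.

Let $f\in\mathcal S_{\mu,L}$ and put $r=\xi+\nabla f(x)$. Then

$$\mu\|\Delta x\|^2\le\langle\Delta x,\Delta r\rangle+2\theta(1+2L^2)\|\Delta x\|^2+4\theta\|\Delta r\|^2.$$

By the choice of $\theta$, there is a constant $C$ such that

$$\|\Delta x\|\le C\|\Delta r\|\quad\text{on each }\overline{A_j}.\tag{4.7}$$

Stationary points correspond to pairs with $r=0$, and each $\overline{A_j}$ contains at most one such pair. The number $N$ does not depend on $f$. ∎

**Remark 4.5.** Assertion 4 ignores all singular points of the proximal mappings, yet it controls $g$ at every point. For $g=\iota_\Omega$ it does not involve $\lambda$: the projection onto $\Omega$ must have a Jacobian of norm at most one almost everywhere. Among the usual penalties, $\ell_0$ and capped $\ell_1$ are min-convex and so have the guarantee. SCAD, MCP and $\ell_p$ with $0<p<1$ are strictly concave on an interval and so do not. The theorem concerns all starting points and makes no claim about random initialization.

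## 5 Further results

### 5.1 Limits, sums and intersections

**Proposition 5.1.** *Let $g$ and $g_t$, $t>0$, be admissible, with $(t,x)\mapsto g_t(x)$ definable. Suppose that each $g_t$ is locally supported, and that $e_\lambda g_t\to e_\lambda g$ pointwise as $t\downarrow0$ for every $\lambda$. Then $g$ is locally supported.*

*Proof.* Otherwise, by Theorem 4.4 and (3.1), some $e_\lambda g$ is strictly concave on a segment $S$. By (D1) and (D2), the restriction of $e_\lambda g_t$ to $S$ is $C^2$ off at most $N$ points, with $N$ independent of $t$. Among $N+1$ disjoint open subsegments, one, say $S'$, avoids these points along a sequence $t_k\downarrow0$.

The restriction of $e_\lambda g_{t_k}+\frac\varepsilon2\|\cdot\|^2$ to the line through $S$ is min-convex. By Lemma 4.2, its second derivative is nonnegative on $S'$. Letting $\varepsilon\downarrow0$ and then $k\to\infty$ shows that $e_\lambda g$ is convex on $S'$, a contradiction. ∎

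**Corollary 5.2.** *If $g$ and $\tilde g$ are admissible and locally supported, then so is $G=g+\tilde g$, provided it is proper. In particular, the intersection of two closed definable locally supported sets is locally supported.*

*Proof.* The function $G_t=e_tg+e_t\tilde g+t\|\cdot\|^2$ is a sum of two min-convex functions, hence min-convex. Fix $\lambda$ and $y$. From $G_t\le G+t\|\cdot\|^2$ we get $\limsup_{t\downarrow0}e_\lambda G_t(y)\le e_\lambda G(y)$.

Since $g$ and $\tilde g$ are bounded below, the minimizers $x_t$ defining $e_\lambda G_t(y)$ stay bounded. For the same reason, the minimizers defining $e_tg(x_t)$ and $e_t\tilde g(x_t)$ lie within $O(\sqrt t)$ of $x_t$. Lower semicontinuity now gives $\liminf_{t\downarrow0}e_\lambda G_t(y)\ge e_\lambda G(y)$. Apply Proposition 5.1. ∎

Taking $\tilde g=0$ in this proof shows that the locally supported admissible functions are exactly the definable limits of min-convex functions, in the sense of Proposition 5.1.

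### 5.2 Linear convergence

Inequality (4.7) is an error bound, so the argument of Luo and Tseng [12] applies. For finite minima, related rates follow from [11].

**Corollary 5.3.** *Let $g$ satisfy the assertions of Theorem 4.4, and let $f\in\mathcal S_{\mu,L}$. Every run with Euclidean kernels converges R-linearly to a local minimizer.*

*Proof.* Put $d_k=\|x^{k+1}-x^k\|$. By (4.3), the run is bounded and $d_k\to0$. Its accumulation points are local minimizers and are finite in number. Hence it converges to one of them, $\bar x$.

The optimality conditions of (4.2) give $\xi^{k+1}\in\partial^Fg(x^{k+1})$ with $\|\xi^{k+1}+\nabla f(x^{k+1})\|=O(d_k)$. For large $k$, the pair $(x^{k+1},\xi^{k+1})$ lies in a set $A_j$ whose closure contains $(\bar x,-\nabla f(\bar x))$. Thus $\|x^{k+1}-\bar x\|=O(d_k)$ by (4.7).

Comparing with $u=\bar x_i$ in (4.2) and using the convexity of $f$, we get

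$$\begin{aligned}F(x^{k+1})-F(\bar x)\le{}&\sum_i\langle\nabla_if(x^{k+1})-\nabla_if(x^{k+1}_{<i},x^k_{\ge i}),\,x_i^{k+1}-\bar x_i\rangle\\&+\frac{\|x^k-\bar x\|^2}{2\underline\lambda}=O(d_k^2).\end{aligned}$$

By (4.3), $d_k^2=O(F(x^k)-F(x^{k+1}))$. So the nonnegative gaps $F(x^k)-F(\bar x)$ decay geometrically, and then so does $d_k$. ∎

### 5.3 Constraint sets

For a nonempty closed definable set $\Omega\subset\mathbb R^n$, consider four properties:

- **(U)** $\Omega$ is a finite union of convex sets.
- **(C)** $\Omega$ is a countable union of convex sets.
- **(T)** Condition (1.2) holds at every point of $\Omega$.
- **(L)** $\Omega$ is locally supported.

Since $\Omega$ is closed, the convex sets can always be taken closed.

**Theorem 5.4.** *The following assertions hold.*

1. *In every dimension, (U) ⇒ (T) ⇒ (L) and (U) ⇒ (C) ⇒ (L).*
2. *If $n\le2$, the four properties are equivalent.*
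3. *If $n=3$, then (C) ⇔ (L). However, (L) does not imply (T), and (T) does not imply (U), even locally.*
4. *If $n\ge4$, neither of (T) and (C) implies the other. In particular, (L) implies neither.*

We first prove two lemmas. A *band* over $B\subset\mathbb R^{n-1}$ is a set $\{x'\in B,\ \alpha(x')\le x_n\le\beta(x')\}$, where $\alpha\le\beta$ are definable and either $C^3$ or identically infinite.

**Lemma 5.5.** *Let $\Omega$ satisfy (L). Apart from a definable set of lower dimension, $\mathbb R^{n-1}$ is a finite disjoint union of open cells, over each of which $\Omega$ is a finite disjoint union of bands. The finite boundary functions satisfy $\nabla^2\alpha\succeq0$ and $\nabla^2\beta\preceq0$.*

*Proof.* Take a cylindrical decomposition and merge adjacent cells of $\Omega$ over each open cell. As $\Omega$ is closed, this gives disjoint bands. Near a point $(x',\alpha(x'))$, the set $\Omega$ contains the graph of $\alpha$ and lies above it. So $(\nabla\alpha(x'),-1)$ is a Fréchet normal, and (4.1) gives $\nabla^2\alpha(x')\succeq0$. The argument for $\beta$ is symmetric. ∎

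The next lemma is special to dimension three. It is a singular counterpart of the Beltrami–Enneper theorem, by which a surface tangent to the osculating planes along a twisted curve has negative curvature there.

**Lemma 5.6.** *Let $\Omega\subset\mathbb R^3$ satisfy (L) and contain a definable $C^4$ arc $\gamma(s)=(s,c_1(s),c_2(s))$, $s\in J$. Suppose that $c_1''>0$ and that $k=c_2''/c_1''$ has a nowhere vanishing derivative. Then $\Omega$ contains the convex hull of a subarc.*

*Proof.* Use the coordinates $(s,y,z)\mapsto(s,c_1(s)+y,c_2(s)+z)$. We shrink $J$ and $y_0>0$ as needed.

By (D3), the part of the exceptional set of Lemma 5.5 with $y>0$ accumulates at only finitely many points of $\{y=0\}$. So we may assume that $J\times(0,y_0)$ lies in one cell. Over it, $\Omega$ consists of bands $\alpha(s,y)\le z\le\beta(s,y)$. By Lemma 3.5, we may assume that all these functions extend continuously to $y=0$, with boundary values of constant sign.

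*Step 1: some band has $\alpha(\cdot,0)\le0\le\beta(\cdot,0)$.* Otherwise $\Omega\subset\{x_2\le c_1(x_1)\}$ near a point $\gamma(s_0)$. Then $\nu=(-c_1'(s_0),1,0)$ is a Fréchet normal there. But $\langle\nu,\gamma(s)-\gamma(s_0)\rangle>0$ for $s\ne s_0$, contradicting (L).

*Step 2: this band satisfies $\alpha(s,y)\le(k(s)-\eta)y$ for some $\eta>0$.* This is clear if $\alpha(\cdot,0)<0$, so assume $\alpha(\cdot,0)\equiv0$. By Lemma 5.5, the function $c_2(x_1)+\alpha(x_1,x_2-c_1(x_1))$ has a positive semidefinite Hessian. In the basis $(1,c_1')$, $(0,1)$, this reads

$$\begin{pmatrix}Q&\alpha_{sy}\\ \alpha_{sy}&\alpha_{yy}\end{pmatrix}\succeq0,\qquad Q=c_1''(k-\alpha_y)+\alpha_{ss}.\tag{5.1}$$

Thus $\alpha$ is convex in $y$, and both $\alpha/y$ and $\alpha_y$ tend to the same limit $a(s)\in[-\infty,\infty)$ as $y\downarrow0$. Apply Lemma 3.5 to these two functions. If $a(s)<k(s)$ at some point, the claim follows from the continuity of the extension of $\alpha/y$.

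Otherwise $a\ge k$, so $a$ is finite, $\alpha_{ss}=O(y)$ and $\alpha_{sy}\to a'$. Now $Q\ge0$ forces $a\equiv k$. Fix $s$. Since $\alpha_y\ge k$, we have $0\le Q\le\alpha_{ss}=O(y)$, while $\alpha_{sy}^2\to k'(s)^2>0$. By (5.1), $\alpha_{yy}\ge c/y$ for small $y$, with $c>0$. Integration contradicts the finiteness of $\lim_{y\downarrow0}\alpha_y$.

*Step 3: conclusion.* Reflecting $x_3$ gives $\beta\ge(k+\eta)y$ in the same way, after reducing $\eta$. Hence $\Omega$ contains the wedge

$$\{s\in J,\ 0\le y<y_0,\ |z-k(s)y|\le\eta y\}.$$

Shrink $J$ until $k$ oscillates by less than $\eta$ and $c_1$ by less than $y_0$. Let $(s,y,z)$ be the coordinates of a convex combination of points of $\gamma(J)$. With $s$ fixed, the functions $c_1$ and $\eta c_1\pm(c_2-k(s)c_1)$ are convex on $J$. Jensen's inequality gives $y\ge0$ and $\eta y\pm(z-k(s)y)\ge0$. Also $y<y_0$, so the point lies in the wedge. ∎

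*Proof of Theorem 5.4.*

**1.** The implication (U) ⇒ (T) is [18, Proposition 5.5], and (U) ⇒ (C) is trivial. Polarity gives (T) ⇒ (L). Under (C), a strongly convex function has at most countably many minimizers on $\Omega$, so (L) follows from Lemma 4.3.

**2.** For $n=1$, every definable set satisfies (U). For $n=2$, assume (L). The cells in Lemma 5.5 are intervals, so the bands are convex. The rest of $\Omega$ lies on finitely many vertical lines and consists of finitely many points and intervals. This proves (U).

**3.** Assume (L). Let $Z$ be the definable set of $x\in\Omega$ such that $\Omega\cap B(x,r)$ is convex for no $r>0$. Apply Lemma 5.5 along each of the three axes. It shows that each projection of $Z$ onto a coordinate plane has dimension at most one, so $\dim Z\le1$ by (D3).

Let $Z_0$ be the set of $x\in Z$ such that $\operatorname{conv}(Z\cap B(x,r))\subset\Omega$ for no $r>0$. It is definable by Carathéodory's theorem. By the Lindelöf property, $\Omega\setminus Z$ and $Z\setminus Z_0$ are covered by countably many convex subsets of $\Omega$. It remains to show that $Z_0$ is finite.

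If it is not, $Z_0$ contains a definable $C^4$ arc that is relatively open in $Z$. After shortening the arc and permuting and reflecting coordinates, either Lemma 5.6 applies, or $c_1''\equiv0$, or $c_2''/c_1''$ is constant. In the last two cases the arc lies in a plane $\Pi$. By Corollary 5.2 and assertion 2, $\Omega\cap\Pi$ is then a finite union of closed convex sets, one of which contains a subarc.

In every case $\Omega$ contains the convex hull of a subarc, contradicting the definition of $Z_0$. This proves (C). The negative statements are Examples 6.1 and 6.2.

**4.** Embed the sets of Examples 6.1 and 6.3 in $\mathbb R^n$. The first satisfies (C), by assertion 3, but not (T). The second satisfies (T) but not (C). ∎

## 6 Examples

The three examples are semialgebraic. We use two elementary facts. Condition (1.2) holds wherever a closed set is locally a finite union of convex sets. Also, a function with a locally Lipschitz gradient and an almost everywhere positive semidefinite Hessian is locally convex.

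In $\mathbb R^3$, let $K=\{(x,y,z):x,z\ge0,\ y^2\le xz\}$, a closed convex cone. For $x>0$, put $u=y/x^2$ and

$$q_0=\frac{y^2}x,\qquad q_{a,b}=q_0+\frac{(y-ax^2)(y-bx^2)}x.$$

The function $q_0$ is convex, and

$$\partial_{yy}q_{a,b}=\frac4x,\qquad\det\nabla^2q_{a,b}=24ab-(a+b)^2-8(a+b)u.$$

Hence $q_{3,4}$, $q_{5,5}$ and $q_{7,7}$ have positive definite Hessians for $u\le4$, $u\le6$ and $u\le7$, respectively.

**Example 6.1.** *(L) without (T).* Let

$$\Omega_1=K\cup\{x>0,\ z\ge q_{3,4}(x,y)\}.$$

The points of $\Omega_1\setminus K$ satisfy $3x^2<y<4x^2$ and $0<z<16x^3$. They accumulate at the origin and at no other point with $x=0$. Over $x>0$, the set is the epigraph of $\min\{q_0,q_{3,4}\}$, which equals $q_0$ for $u\ge4$. So $\Omega_1$ is closed, and away from the origin it is locally a union of at most two convex sets.

The added points approach the origin in the direction $(1,0,0)\in K$. Thus $T_{\Omega_1}(0)=K$, and (1.2) fails at $0$.

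Now let $\nu$ lie in the polar of $K$, so that $\nu_1\le0$. If $\nu_1<0$, then $\langle\nu,p\rangle<0$ for all added points $p$ near $0$. If $\nu_1=0$, testing against $(1,t,t^2)\in K$ gives $\nu_2=0$ and $\nu_3\le0$, so again $\langle\nu,p\rangle\le0$. Hence (L) holds.

**Example 6.2.** *(T) without (U).* Put

$$\phi_1=q_0+\frac{(y-5x^2)_+^2}x,\qquad\phi_2=q_0+\frac{(7x^2-y)_+^2}x,$$

and let $\Omega_2=K\setminus\{x>0,\ z<\min(\phi_1,\phi_2)\}$, a closed set. The function $\phi_2$ is locally convex. The function $\phi_1$ is convex near every point with $u\le6$, and it exceeds $\phi_2$ for $u>6$. The points removed from $K$ satisfy $5x^2<y<7x^2$ and $z<50x^3$. So (1.2) holds away from the origin.

Each ray of $K$ avoids the removed points near $0$. Therefore $T_{\Omega_2}(0)=K\supset\Omega_2$, and (T) holds.

For $t>0$, the point $p_t=(t,5t^2,25t^3)$ belongs to $\Omega_2$, whereas $\frac56p_t$ does not. If $\Omega_2$ were a finite union of closed convex sets near $0$, one of them would contain both $0$ and some $p_t$. This is impossible.

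**Example 6.3.** *(T) without (C) in $\mathbb R^4$.* Let $\gamma(s)=(s,s^2,s^3,s^4)$, and let $C$ be the closed convex set of $x\in\mathbb R^4$ with

$$\begin{pmatrix}1&x_1&x_2\\x_1&x_2&x_3\\x_2&x_3&x_4\end{pmatrix}\succeq0.$$

Introduce the central moments

$$v=x_2-x_1^2,\qquad w=x_3-3x_1x_2+2x_1^3,\qquad\kappa=x_4-4x_1w-6x_1^2v-x_1^4.$$

A congruence replaces $(x_1,x_2,x_3,x_4)$ in the matrix by $(0,v,w,\kappa)$. Hence

$$C=\{v>0,\ \kappa\ge v^2+w^2/v\}\cup\{v=w=0,\ \kappa\ge0\}.$$

The inequality in the first set is Pearson's bound on kurtosis. For a small $\delta>0$, we cut a groove into $C$ and obtain the closed set

$$\Omega_3=C\setminus\Big\{v>0,\ \kappa<v^2+\frac{w^2+(\delta v^{3/2}-|w|)_+^2}v\Big\}.$$

Each substitution $s\mapsto\rho s+\tau$ with $\rho>0$ induces an affine bijection of $\mathbb R^4$ that sends $\gamma(s)$ to $\gamma(\rho s+\tau)$. It multiplies $(v,w,\kappa)$ by $(\rho^2,\rho^3,\rho^4)$, so it preserves $\Omega_3$.

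*Property (C) fails.* The curve $\gamma$ lies in $\Omega_3$. The midpoint $(0,1,0,1)$ of $\gamma(-1)$ and $\gamma(1)$ has been removed. By symmetry, so has the midpoint of every chord of $\gamma$. A convex subset of $\Omega_3$ therefore contains at most one point of this uncountable curve.

*Condition (1.2) holds where $v>0$.* By symmetry, consider a point with $x_1=0$ and $v=1$. If $|w|>\delta$, then $\Omega_3$ coincides with $C$ nearby. Let $|w|\le\delta$. Near the point, $C$ is the epigraph of the convex function

$$\phi_0(x_1,x_2,x_3)=v^2+w^2/v+4x_1w+6x_1^2v+x_1^4,$$

and $\Omega_3$ is the union of the epigraphs of $\phi_\pm=\phi_0+(\delta v^{3/2}\pm w)_+^2/v$.

Consider the smooth functions $\phi_0+(\delta v^{3/2}\pm w)^2/v$. For $\delta=0$, substitute $(x_1,x_2,x_3)=(a,1+b,3a+c)$. The quadratic part of the expansion at $a=b=c=0$ is

$$(2a+c)^2+b^2+c^2,$$

which is positive definite. By continuity, if $\delta$ is small enough, both Hessians are positive definite at all points $(0,1,w)$ with $|w|\le\delta$. Fix such a $\delta$. Then $\phi_\pm$ are convex near the point, and $\Omega_3$ is locally a union of two convex sets.

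*Condition (1.2) holds where $v=0$.* All points removed from $C$ satisfy $\kappa<(1+\delta^2)v^2$. So $\Omega_3$ coincides with $C$ near any point with $v=0$ and $\kappa>0$.

The remaining points lie on $\gamma$, and by symmetry it suffices to treat $\gamma(0)=0$. Every $x\in C\setminus\{0\}$ has $x_4>0$. As $t\downarrow0$, we have $tx\in C$, $\kappa(tx)=tx_4+O(t^2)$ and $v(tx)^2=O(t^2)$. Hence $tx\in\Omega_3$ for small $t$, and $\Omega_3\subset C\subset T_{\Omega_3}(0)$.

**Remark 6.4.** Example 6.3 shows that one cannot take $\varepsilon=0$ in Theorem 4.4. Indeed, if $\operatorname{dist}^2(\cdot,\Omega_3)$ were min-convex, its zero set would be a finite union of convex sets.

Definability cannot be dropped from Theorem 5.4 either. Add to the unit circle, for each $j\ge1$, the points of the grid $4^{-j}\mathbb Z^2$ within distance $2^{-j}$ of it. The resulting set is closed, its points off the circle are isolated, and its tangent cones on the circle equal $\mathbb R^2$. So it satisfies (T). It is uncountable and contains no segment, so it fails (C).

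## 7 Conclusion and Future Work

For definable regularizers, the local optimality observed in [18] holds exactly for the definable limits of min-convex functions. It can be tested on the Jacobians of the proximal mappings. For constraint sets, finitely many convex pieces are forced in the plane and countably many in dimension three, while no countable decomposition need exist in dimension four.

Two questions remain open. We have no explicit bound on $N(g,\mu,L)$, even for semialgebraic $g$. We also do not know whether bounded Euclidean runs always converge when $g$ is locally supported and $f$ is convex, but neither strongly convex nor definable.

## A Proofs of the auxiliary lemmas

*Proof of Lemma 3.4.* We use induction on the ambient dimension. In dimension one, points and intervals are straight. In general, it suffices to treat a set $A$ of one of the two forms in (D4). Let $M\ge1$ be a Lipschitz constant for its finite boundary functions, and put $\eta=\theta/7$.

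If $\alpha$ and $\beta$ are both finite, cut $A$ along the graphs of finitely many convex combinations of them. We may then assume that $\beta-\alpha$ is $\eta$-Lipschitz. Next split $B$ into $C^1$ cells on which the finite boundary functions are $C^1$. Split further, so that their gradients along these cells stay within $2\eta$ of one constant vector $c$. Finally, by induction, we may assume that $B$ is $(\eta/M)$-straight.

Let $a=(a',a_n)$ and $b=(b',b_n)$ lie in $A$. Join $a'$ to $b'$ in $B$ by a path $\gamma$ as in Definition 3.3. Choose $\phi_-\le\phi_+$ such that $\{x'\in B,\ \phi_-\le x_n\le\phi_+\}$ lies in $A$ and contains $a$ and $b$, as follows.

- For a graph, take $\phi_\pm=\alpha$.
- For two finite boundaries, take convex combinations of $\alpha$ and $\beta$ close to $\alpha$ and to $\beta$.
- Otherwise, keep the infinite boundaries and move any finite one inward by a small constant.

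Each finite $\phi_\pm$ then satisfies, almost everywhere,

$$|(\phi_\pm\circ\gamma)'-\langle c,b'-a'\rangle|\le3\eta\|b'-a'\|.\tag{A.1}$$

Put $\ell(s)=a_n+s(b_n-a_n)$, and let $\zeta(s)$ be the point of $[\phi_-(\gamma(s)),\phi_+(\gamma(s))]$ nearest to $\ell(s)$. Then $(\gamma,\zeta)$ is a Lipschitz path in $A$ from $a$ to $b$. If $\zeta\equiv\ell$, it has the required property.

Otherwise, one of the functions $\ell-\phi_\pm\circ\gamma$ is not monotone, and (A.1) forces

$$|b_n-a_n-\langle c,b'-a'\rangle|\le3\eta\|b'-a'\|.$$

Almost everywhere, $\zeta'$ equals $\ell'$ or one of $(\phi_\pm\circ\gamma)'$. Thus $|\zeta'-(b_n-a_n)|\le6\eta\|b-a\|$. The velocity of the path therefore differs from $b-a$ by at most $7\eta\|b-a\|$. ∎

*Proof of Lemma 3.5.* The cluster values of $\arctan\phi$ at $(s,0)$ form a nonempty interval, because half-discs are connected. These intervals lie in the frontier of the graph of $\arctan\phi$, which has dimension at most one by (D3). So all but finitely many of them are points, and $\phi$ extends continuously over a subinterval of $J$.

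Apply the same argument to $\phi_s$ and $\phi_{ss}$. Shrink $J$ until each of the three boundary functions is finite or identically $\pm\infty$. The convergence as $y\downarrow0$ is locally uniform in $s$. If $\phi_0$ is finite, integration in $s$ shows that the limit of $\phi_s$ is finite and equals $\phi_0'$. Repeating this step shows that the limit of $\phi_{ss}$ is finite and equals $\phi_0''$. ∎
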